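# TS-UCB Strictly Improves on Thompson Sampling in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TS-UCB rule of Baek and Farias outperforms Thompson sampling (TS) in contextual bandit experiments, but its known guarantees are no better than those of TS. We prove that the improvement is real. For Gaussian linear bandits with i.i.d. compact action sets, we compute the exact coefficient of $\log T$ in the expected regret of both policies, at almost every parameter whose optimal actions span the space. We need no margin condition and no posterior inflation. Whenever these coefficients are nonzero, TS-UCB with one posterior sample is strictly better: the ratio of its regret to that of TS converges to a number in $[1/2,1)$. The ratio tends to $1/2$ in the synthetic model of Baek and Farias as the dimension grows. This dominance holds only for one sample. For every $m\ge2$, TS-UCB with $m$ samples is worse than TS on some instances, by a factor of up to $(1+o(1))\log m$.

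## 1. Introduction

We consider the linear bandit with random action sets, a standard model of sequential decisions with side information. A common default for this problem is Thompson sampling (Thompson 1933), which draws a parameter from the posterior and plays the action that is best for it.

Baek and Farias (2020) proposed TS-UCB, which keeps only the optimal *value* of the draw. It then plays the action that is the fewest confidence radii short of that value. In their synthetic experiments it had about two thirds of the regret of TS on average, and often close to half. Their theorems give Bayes regret bounds of the order already known for TS. Such bounds cannot say whether TS-UCB is the better policy, or why.

**This Paper:** We compare the two policies instance by instance, by finding their exact asymptotic regret. Each pays the same cost for estimation error, plus a cost for deviating from the estimate. TS deviates in every direction of the posterior covariance. We show that, on each action set, TS-UCB effectively deviates in only one direction, and by no more than TS does.

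**Our Contributions:** The following statements hold for almost every parameter at which the optimal actions span $\mathbb R^d$.

*The regret of TS is $(2C+o(1))\log T$, and that of TS-UCB with $m$ samples is $(C+D_m+o(1))\log T$, for explicit constants $C$ and $D_m$.*

*If $C>0$, then $D_1<C$. Thus TS-UCB with one sample is strictly better than TS.*

These are Theorems 1 and 2. Theorem 3 shows that the second statement fails for every $m\geq2$. When the actions have a joint density, the strict improvement also holds for Bayes regret (Corollary 1).

The results are asymptotic in $T$. The spanning condition excludes contextual problems with an arm that is never optimal, and we do not compare the policies there. Some restriction is unavoidable. In standard $K$-armed bandits without contexts, TS already has the optimal leading constant (Kaufmann et al. 2012).

### 1.1 Related Literature

Rules of the same form as TS-UCB appear in Bayesian optimization (Wang et al. 2016, Wang and Jegelka 2017). Takeno et al. (2024) analyze the one-sample rule under the name PIMS, and obtain the same Bayes regret bound as for TS. We know of no earlier theorem showing that it has lower regret than TS.

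Goldenshluger and Zeevi (2013) show that $\log T$ is the optimal order of regret under margin and positive-definiteness conditions. Song and Zhou (2022) find the optimal dependence on the dimension for families of such problems, and show that LinUCB can have regret of order $\log^2T$. Bastani et al. (2021) give stronger diversity conditions under which the greedy policy is rate optimal. The spanning condition we use appears in Hao et al. (2020) and Papini et al. (2021). For continuous contexts, these works do not identify leading constants.

Frequentist analyses of linear TS usually inflate the posterior (Agrawal and Goyal 2013b, Abeille and Lazaric 2017). Hamidi and Bayati (2020) show that worst-case guarantees require this, and Abeille et al. (2025) avoid it on smooth, strongly convex action sets. Like Abeille and Lazaric, we work with the optimal value as a convex function of the parameter.

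The closest exact result is due to Singhvi et al. (2026). They compute the Bayes regret of TS and of the greedy policy for isotropic Gaussian actions when $T$ is proportional to $d$, and find a ratio that approaches two at long horizons. We obtain the same factor two in fixed dimension for general action distributions, and use it as the baseline for TS-UCB.

Our Lemma 2 bounds the number of large mistakes, a form of lenient regret (Merlis and Mannor 2021, Takeno and Iwazaki 2026). It uses the standard elliptical potential argument (Abbasi-Yadkori et al. 2011). It also borrows from Agrawal and Goyal (2013a) the device of comparing a bad event with the event of drawing an optimistic sample.

Section 2 gives the model, and Section 3 the policies and main results. Section 4 evaluates the constants in examples. Section 5 outlines the analysis, which Appendix A carries out in full.

## 2. Model

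Let $d\ge2$, and let $\mathcal K$ be the space of nonempty compact subsets of $\mathbb R^d\setminus\{0\}$ with the Hausdorff topology. The action sets $\mathcal A_1,\mathcal A_2,\dots$ are i.i.d. with law $P$ on $\mathcal K$. At time $t$ the agent sees $\mathcal A_t$, picks $A_t\in\mathcal A_t$, and observes $\langle\theta,A_t\rangle+\varepsilon_t$. The noises $\varepsilon_t$ are independent $N(0,1)$ variables. Any other known noise variance reduces to this case by rescaling.

The agent uses an arbitrary nondegenerate Gaussian prior $N(\hat\theta_1,\Sigma_1)$. Its posterior at time $t$ is $N(\hat\theta_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=V_t=V_1+\sum_{s<t}A_sA_s^\top .$$
Let $h_{\mathcal A}(\theta)=\max_{x\in\mathcal A}\langle\theta,x\rangle$. We write $x^*$ for an optimal action and $\Delta(y)=h_{\mathcal A}(\theta)-\langle\theta,y\rangle$ for the gap of $y\in\mathcal A$. The regret of a policy $\pi$ is
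$$\mathrm{Regret}(T,\pi,\theta)=\sum_{t=1}^T\mathbb E_\theta[\Delta(A_t)],$$
and $\mathrm{BayesRegret}(T,\pi)$ is its prior mean. "Almost every $\theta$" refers to Lebesgue measure, or equivalently to the prior.

We assume the following throughout.

**Assumption 1.** The variable $L=\max_{x\in\mathcal A}\|x\|$ satisfies $\mathbb E L^4<\infty$. Almost surely, whenever the maximizers of a linear function over $\mathcal A$ lie on a line, there are at most two of them, and two distinct ones are not positive multiples of each other.

The geometric condition holds for every compact subset of a sphere centered at the origin, as in the linear bandit theorem of Baek and Farias. It also holds for sets of $0/1$ vectors, for strictly convex bodies, and for finitely many vectors with a joint density.

### 2.1 Spanning Parameters

The function $W(\theta)=\mathbb E\,h_{\mathcal A}(\theta)$ is convex, so its Hessian $\nabla^2W(\theta)$ exists almost everywhere. Call $\theta$ **spanning** if $x^*$ is almost surely unique and
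$$G=\mathbb E[x^*x^{*\top}]\succ0 .$$
In that case we write $\Sigma=G^{-1}$ and $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$. Call $\theta$ **regular** if it is spanning and $\nabla^2W(\theta)\ne0$.

Spanning is required only at the true parameter. A policy that acts on a wrong estimate need not receive any free exploration.

### 2.2 Contextual Bandit

In the contextual model there are $K\ge2$ arms with parameters $\beta_k\in\mathbb R^p$, and $\theta=(\beta_1,\dots,\beta_K)$. A nonzero context $X\in\mathbb R^p$ gives the action set $\{e_k\otimes X:k\le K\}$. Assumption 1 holds whenever $\mathbb E\|X\|^4<\infty$.

## 3. Algorithm

Put $\hat\mu_t(x)=\langle\hat\theta_t,x\rangle$ and $r_t(x)=\|x\|_{\Sigma_t}$. At time $t$, draw fresh standard Gaussian vectors $\xi_1,\dots,\xi_m$ and set
$$\tilde\theta_i=\hat\theta_t+\Sigma_t^{1/2}\xi_i,\qquad \tilde f_t=\frac1m\sum_{i=1}^m h_{\mathcal A_t}(\tilde\theta_i).$$
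TS takes $m=1$ and maximizes $\langle\tilde\theta_1,x\rangle$. TS-UCB$(m)$ plays an action that attains
$$\alpha_t=\min_{x\in\mathcal A_t}\frac{\tilde f_t-\hat\mu_t(x)}{r_t(x)}.\tag{1}$$
This is the rule of Baek and Farias, with the ridge penalty matched to the prior. Ties are broken by any fixed measurable rule. As they observe, (1) is a UCB rule with a random multiplier:
$$\hat\mu_t(x)+\alpha_tr_t(x)\le\tilde f_t\quad\text{for all }x\in\mathcal A_t,\text{ with equality at }x=A_t.\tag{2}$$

### 3.1 Interpretation as Sampling in One Direction

Once the posterior is concentrated, regret comes from action sets whose optimal action is sensitive to $\theta$. The next lemma divides $\nabla^2W$ among those sets. Define
$$b(\mathcal A,w)=h_{\mathcal A}(\theta+w)-\langle\theta+w,x^*\rangle\ \ge0 .$$

**Lemma 1.** *For almost every $\theta$, the optimal action is $P$-almost surely unique, and $\mathbb E\,b(\mathcal A,w)\le c_\theta\|w\|^2$ for all $w$. There is also a finite measure $M_\theta$ on $\mathcal K$, with positive semidefinite values and total mass $\nabla^2W(\theta)$, with these properties.*

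*(a) For every $w$, the measures $\epsilon^{-2}b(\mathcal A,\epsilon w)P(d\mathcal A)$ converge weakly to $\frac12w^\top M_\theta(d\mathcal A)w$ as $\epsilon\downarrow0$.*

*(b) $M_\theta$-almost every $\mathcal A$ is of one of two types. Either it has exactly two optimal actions $x,x'$, which are not positive multiples of each other, or it has a single optimal action $x=x'$, with $\langle\theta,x\rangle\neq0$.*

*(c) On the first type, $M_\theta=(x-x')(x-x')^\top\nu_\theta$ for a scalar measure $\nu_\theta$. Finite action sets give only the first type, and strictly convex bodies only the second.*

Fix a spanning $\theta$ and an action set as in (b). Let
$$r=\|x\|_\Sigma,\qquad r'=\|x'\|_\Sigma,\qquad Z_i=\frac{\langle\Sigma^{1/2}\xi_i,x\rangle}{r},\qquad Z_i'=\frac{\langle\Sigma^{1/2}\xi_i,x'\rangle}{r'}.$$
Define a vector $v$ and a random number $\gamma_m$ by
$$v=\frac{\Sigma(x+x')}{r+r'},\qquad \sum_{i=1}^m\max\{r(Z_i-\gamma_m),\ r'(Z_i'-\gamma_m)\}=0.\tag{3}$$
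The sum is strictly decreasing in $\gamma_m$, so the root is unique.

TS perturbs its estimate by about $t^{-1/2}\Sigma^{1/2}\xi_1$. We will show that TS-UCB incurs the same leading-order regret as a perturbation by $t^{-1/2}\gamma_mv$. When $x=x'$ and $m=1$,
$$\gamma_1v=\mathbb E\big[\Sigma^{1/2}\xi_1\mid Z_1\big],$$
and $Z_1$ determines the sampled optimal value to first order. In this case TS-UCB replaces the Thompson sample by its conditional mean given its optimal value.

### 3.2 One Posterior Sample

Define
$$C(\theta)=\frac12\operatorname{tr}\big(\Sigma\,\nabla^2W(\theta)\big),\qquad D_m(\theta)=\frac12\int\mathbb E[\gamma_m^2]\;v^\top M_\theta(d\mathcal A)\,v.\tag{4}$$

**Theorem 1.** *For almost every spanning $\theta$ and every $m\ge1$,*
$$\lim_{T\to\infty}\frac{\mathrm{Regret}(T,\mathrm{TS},\theta)}{\log T}=2C(\theta),\qquad \lim_{T\to\infty}\frac{\mathrm{Regret}(T,\text{TS-UCB}(m),\theta)}{\log T}=C(\theta)+D_m(\theta).$$

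If $\nabla^2W(\theta)=0$, both regrets are $o(\log T)$. Otherwise, the regret of TS-UCB$(m)$ divided by that of TS converges to
$$\rho_m(\theta)=\frac12+\frac{D_m(\theta)}{2C(\theta)}.$$

**Theorem 2.** *For every law $P$ satisfying Assumption 1 and almost every regular $\theta$,*
$$\tfrac12\le\rho_1(\theta)<1 .$$

For finite action sets the comparison is simple. We have $\langle v,x-x'\rangle=r-r'$, and we will see that $\mathbb E\gamma_1^2=1$. Hence
$$C=\frac12\int\|x-x'\|_\Sigma^2\,d\nu_\theta,\qquad D_1=\frac12\int\big(\|x\|_\Sigma-\|x'\|_\Sigma\big)^2d\nu_\theta .\tag{5}$$
Between two nearly tied actions, TS pays for the radius of their difference. TS-UCB pays only for the difference of their radii.

**Corollary 1.** *Suppose $\mathcal A$ consists of $K\ge2$ vectors with a joint density on $\mathbb R^{dK}$. Then $\mathrm{BayesRegret}(T,\text{TS-UCB}(1))/\mathrm{BayesRegret}(T,\mathrm{TS})$ converges to a number in $[1/2,1)$.*

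To put the value $1/2$ in context, we record an efficiency bound of a classical kind (compare Rissanen 1986). The theorems do not depend on it.

**Proposition 1.** *For every policy $\pi$ and almost every spanning $\theta$, $\ \limsup_T\mathrm{Regret}(T,\pi,\theta)/\log T\ge C(\theta)$.*

### 3.3 Several Posterior Samples

**Theorem 3.** *(a) For every $m\ge2$ there is a two-armed contextual bandit, and a nonempty open set of parameters, on which $\rho_m>1$ almost everywhere.*

*(b) The supremum over $P$ of the essential supremum of $\rho_m$ is $(1+o(1))\log m$ as $m\to\infty$.*

*(c) If the action sets are strictly convex bodies, then $\rho_m<\frac12+\frac1{2m}$ at almost every regular $\theta$.*

So TS-UCB$(m)$ improves on TS throughout our model if and only if $m=1$.

## 4. Explicit Computations

We evaluate $\rho_m$ in three contextual models. In each, $G$ is block diagonal, so $Z_i$ and $Z_i'$ are independent.

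### 4.1 Two Arms and One Covariate

Let $K=2$ and $X=(1,U)$, with $U$ uniform on $[0,1]$. Suppose the two reward lines cross at $q\in(0,1)$. Then $\theta$ is regular, and $\nu_\theta$ is a point mass at $U=q$.

An arm that is optimal on an interval of length $\ell$ has squared radius $4/\ell$ at the endpoints of that interval. So $r^2=4/(1-q)$ and $r'^2=4/q$, which gives
$$\rho_m=\frac12+\frac12\Big(1-2\sqrt{q(1-q)}\Big)\mathbb E\gamma_m^2,\qquad \rho_1=1-\sqrt{q(1-q)}.\tag{6}$$
Every value allowed by Theorem 2 therefore occurs. The proof of Theorem 3 shows that $\rho_{100}>3.6$ for small $q$.

### 4.2 Two Arms and Symmetric Contexts

Let $K=2$, and let $X$ and $-X$ have the same law. Both blocks of $G$ equal $\frac12\mathbb E[XX^\top]$, so $r=r'$ and $D_m=0$. At almost every regular $\theta$, TS-UCB asymptotically halves the regret of TS and attains the bound in Proposition 1.

### 4.3 The Synthetic Model of Baek and Farias

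Here $X$ is an isotropic Gaussian vector in $\mathbb R^p$, and the $\beta_k$ are independent $N(0,I_p)$. By the coarea formula, on the boundary between the regions of arms $j$ and $k$, the measure $\nu_\theta$ is Gaussian surface measure divided by $\|\beta_j-\beta_k\|$. Up to a null set, $\theta$ is therefore regular whenever every $\beta_k$ is a vertex of their convex hull. This holds almost surely if $K\le p+1$.

For fixed $K$ and $m$, we claim that $\rho_m\to1/2$ in probability as $p\to\infty$. The ratio is scale invariant, so take $X\sim N(0,I_p)$. Write $X=(X',X'')$, where $X'$ lies in the span of the differences $\beta_j-\beta_k$. Under both $P$ and $\nu_\theta$, the part $X''$ is standard Gaussian and independent of $X'$. Let $q_k$ be the probability that arm $k$ is optimal. Its squared radius is then
$$X'^\top (G_k')^{-1}X'+\|X''\|^2/q_k,\qquad G_k'=\mathbb E\big[X'X'^\top\mathbf 1\{k\text{ is optimal}\}\big].$$

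Up to isometry, the points $\beta_k/\sqrt p$ converge to the vertices of a regular simplex. Thus $q_k\to1/K$, and the first term has bounded mean under the normalized $\nu_\theta$. By (5) and the triangle inequality,
$$D_1/C\le O(1/p)+\max_{j,k}\big(q_j^{-1/2}-q_k^{-1/2}\big)^2\longrightarrow0 .$$
The claim follows because $\mathbb E\gamma_m^2\le m$, by (12) below.

When $r=r'$, we have $\mathbb E\gamma_m^2=\frac1\pi+(1-\frac1\pi)\frac1m$. So when the radii are close, extra samples help, but they only reduce a term that is already small. This is consistent with the average ratios that Baek and Farias report at $T=10^4$: $67.9\%$ for $m=1$ and $66.6\%$ for $m=100$.

## 5. Outline of Regret Analysis

We use two known facts about a convex function $h$ on $\mathbb R^d$ and its distributional Hessian $D^2h$, which is a measure with positive semidefinite values. Let $\mathcal H^{d-1}$ denote Hausdorff measure.

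**Fact 1** (Alexandrov's theorem; Evans and Gariepy 2015, Chapter 6). *At almost every point, $h$ has a second-order Taylor expansion. Its Hessian there is the density of the absolutely continuous part of $D^2h$.*

**Fact 2** (Alberti et al. 1992; Ambrosio et al. 2000, Chapter 3). *The set where $h$ is not differentiable is $\sigma$-finite for $\mathcal H^{d-1}$. The measure $D^2h$ vanishes on the set where $\dim\partial h\ge2$. On the set where $\partial h$ is a segment $[x,x']$ with $x\neq x'$, it equals $\|x-x'\|^{-1}(x-x')(x-x')^\top\mathcal H^{d-1}$. It vanishes on every $\mathcal H^{d-1}$-$\sigma$-finite set of differentiability points.*

The analysis has a global part and a local part. The global part shows that both policies collect the same information, to first order, as a policy that knows $\theta$. Let $S_t=\sum_{s<t}A_s\varepsilon_s$.

**Proposition 2.** *Under TS or TS-UCB$(m)$, for almost every $\theta$,*
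$$\sum_t\mathbb P_\theta\big(\|V_t/t-G\|>\delta\big)<\infty\quad\text{for every }\delta>0.$$
*Moreover, $S_t/\sqrt t$ converges in law to $N(0,G)$, and $\|S_t\|^2/t$ is uniformly integrable.*

The key estimate is proved with $\theta$ drawn from the prior, where the posterior is exact. It bounds an expected count over the infinite horizon. That count then has finite mean at almost every fixed $\theta$, which is why we need no inflation.

The local part concerns one round. Let $\mathrm{reg}(\phi,\Gamma,\xi)$ be the gap of the chosen action, averaged over $\mathcal A\sim P$, when the posterior is $N(\phi,\Gamma)$ and the Gaussian vectors are $\xi=(\xi_1,\dots,\xi_m)$. Put $\zeta=\max_i\|\xi_i\|$.

**Proposition 3.** *For almost every spanning $\theta$, both policies satisfy the following.*

*(a) $\mathrm{reg}(\phi,\Gamma,\xi)\le c_\theta'\big(\|\phi-\theta\|+\zeta\|\Gamma\|^{1/2}\big)^2$.*

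*(b) If $\epsilon_n\downarrow0$, $u_n\to u$ and $\Gamma_n\to\Sigma$, then*
$$\epsilon_n^{-2}\,\mathrm{reg}(\theta+\epsilon_nu_n,\ \epsilon_n^2\Gamma_n,\ \xi)\ \longrightarrow\ \frac12\int w(\mathcal A)^\top M_\theta(d\mathcal A)\,w(\mathcal A),$$
*where $w=u+\Sigma^{1/2}\xi_1$ for TS and $w=u+\gamma_mv$ for TS-UCB$(m)$.*

Theorem 1 follows by taking $\epsilon=t^{-1/2}$, averaging over $u\sim N(0,\Sigma)$ and $\xi$, and summing over $t$.

## Appendix A. Regret Analysis

Let $L_t$, $\zeta_t$ and $x_t^*$ be the values of $L$, $\zeta$ and $x^*$ in round $t$. Every sampled optimal value lies between $\max_x(\hat\mu_t-\zeta_tr_t)(x)$ and $\max_x(\hat\mu_t+\zeta_tr_t)(x)$. Hence $|\alpha_t|\le\zeta_t$. Both policies therefore satisfy, for all $z\in\mathcal A_t$,
$$\hat\mu_t(z)-\hat\mu_t(A_t)\le\zeta_t\|z-A_t\|_{\Sigma_t},\qquad \tilde f_t-\hat\mu_t(A_t)\le\zeta_t\,r_t(A_t).\tag{7}$$
For TS this is the Cauchy–Schwarz inequality. For TS-UCB it follows from (2) and the triangle inequality.

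### A.1 Proof of Proposition 2

**Lemma 2.** *Let $N(\epsilon,R)$ count the rounds $t\ge1$ with $L_t\le R$, $\zeta_t\le R$ and $\Delta(A_t)>\epsilon$. If $\theta$ is drawn from the prior, then $\mathbb E N(\epsilon,R)<\infty$ under either policy, for all $\epsilon,R>0$.*

*Proof.* Take $\epsilon<1\le R$. We count only rounds with $L_t\le R$. In these rounds all radii are at most $\bar r=R\|\Sigma_1\|^{1/2}$. Let $g_t$ maximize $\hat\mu_t$ over $\mathcal A_t$. If $\zeta_t\le R$, then (7) gives
$$\Delta(A_t)\le R\,r_t(A_t)+R\,r_t(g_t)+\langle\hat\theta_t-\theta,A_t\rangle+\big[h_{\mathcal A_t}(\theta)-\hat\mu_t(g_t)\big].$$
We show that, for each of the four terms, the expected number of rounds in which it exceeds $\epsilon$ is finite. This suffices because $\epsilon$ is arbitrary. Probabilities below are conditional on the past and on $\mathcal A_t$.

*First term.* Suppose $n$ rounds have $r_t(A_t)\ge\delta$, where $\delta\le1$. Dropping all other rounds from the design only increases the radii. The matrix determinant lemma then gives $(1+\delta^2)^n\le(1+n\bar r^2)^d$. Taking logarithms gives $n\delta^2/2\le d\bar r\sqrt n$, so
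$$\#\{t:r_t(A_t)\ge\delta\}\le4d^2\bar r^2\delta^{-4}.\tag{8}$$

*Second term.* For an action $x$ and an interval $I$, let $E_i(x,I)$ be the event that the component of $\xi_i$ along $\Sigma_t^{1/2}x/r_t(x)$ lies in $I$, and its orthogonal component has norm at most one.

The event $\bigcap_iE_i(g_t,[1,2])$ has a fixed positive probability. On it, $\tilde f_t\ge\hat\mu_t(g_t)+r_t(g_t)$ and $\zeta_t\le3$. So (7) gives $r_t(A_t)\ge r_t(g_t)/3$. By (8), the expected number of rounds with $r_t(g_t)\ge\delta$ is finite.

*Third term.* Given also $A_t$, this term is $N(0,r_t(A_t)^2)$. Only boundedly many rounds have $r_t(A_t)>1$. Group the others by the integer part $k$ of $1/r_t(A_t)$. By (8), their expected count is at most a constant times $\sum_k(k+1)^4e^{-\epsilon^2k^2/2}$.

*Fourth term.* Let $c=\epsilon/(2\bar r)$, and let $x_0$ attain
$$z=\min_{x\in\mathcal A_t}\frac{\hat\mu_t(g_t)+\epsilon-\hat\mu_t(x)}{r_t(x)}\ \ge2c .$$
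If the fourth term exceeds $\epsilon$, then $\|\Sigma_t^{-1/2}(\theta-\hat\theta_t)\|\ge z$. This has probability at most $c_1(1+z)^de^{-z^2/2}$. Compare it with the event
$$E_t=E_1\big(x_0,[z-c,z-c/2]\big)\cap\bigcap_{i\ge2}E_i\big(g_t,[0,1]\big),$$
which has probability at least $c_2e^{cz/2}e^{-z^2/2}$. The constants $c_1,c_2>0$ do not depend on the round.

On $E_t$, the first sampled value is at least $\hat\mu_t(g_t)+\epsilon/2$, and the others are at least $\hat\mu_t(g_t)$. Also $\zeta_t\le z+2$. So (7) gives
$$r_t(A_t)\ge\frac{\epsilon}{2m(z+2)} .$$
By (8), $E_t$ occurs in at most $c_3(k+3)^4$ rounds with $z\in[k,k+1)$. The expected count for the fourth term is therefore at most
$$\frac{c_1c_3}{c_2}\sum_{k\ge0}(k+3)^{d+4}e^{-ck/2}<\infty.\qquad\square$$

*Proof of Proposition 2.* By Fubini's theorem, for almost every $\theta$ we have $\mathbb E_\theta N(\epsilon,R)<\infty$ for all positive rational $\epsilon,R$. Fix such a $\theta$ at which $x^*$ is almost surely unique.

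Let $\omega_\epsilon(\mathcal A)=\max\{\|y-x^*\|:y\in\mathcal A,\ \Delta(y)\le\epsilon\}$. By compactness, $\omega_\epsilon\downarrow0$ almost surely as $\epsilon\downarrow0$. We have
$$Y_t:=\sum_{s<t}L_s\|A_s-x_s^*\|\le2R^2N(\epsilon,R)+\sum_{s<t}\Big[L_s\,\omega_\epsilon(\mathcal A_s)+2L_s^2\mathbf 1\{\max(L_s,\zeta_s)>R\}\Big].\tag{9}$$
The bracketed variables are i.i.d. with finite variance. Their mean is arbitrarily small for small $\epsilon$ and large $R$.

For averages of i.i.d. variables with finite variance, the probabilities of any fixed deviation from the mean are summable (Hsu and Robbins 1947). Also $\sum_t\mathbb P_\theta(N>\delta t)\le\mathbb E_\theta N/\delta$. Hence $\sum_t\mathbb P_\theta(Y_t>\delta t)<\infty$ for every $\delta>0$. Taking expectations in (9) gives $\mathbb E_\theta Y_t=o(t)$.

The first claim follows from the Hsu–Robbins theorem and the bound
$$\Big\|V_t-V_1-\sum_{s<t}x_s^*x_s^{*\top}\Big\|\le2Y_t .$$
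For the other claims, let $S_t^*=\sum_{s<t}x_s^*\varepsilon_s$. By the central limit theorem, $S_t^*/\sqrt t$ converges in law to $N(0,G)$. Its second moments converge too, so its squared norm is uniformly integrable. Both properties pass to $S_t$, since $\mathbb E_\theta\|S_t-S_t^*\|^2\le2\,\mathbb E_\theta Y_t=o(t)$. $\square$

### A.2 Proof of Proposition 3

We need a localized form of Lemma 1, proved in Section A.4. Set $b(\emptyset,w)=0$.

**Lemma 3.** *For almost every $\theta$, the following holds for every closed ball $O$ with rational center and radius. Almost surely, $\mathcal A\cap O$ is empty or has a unique optimal action. Lemma 1(a) holds for $b(\mathcal A\cap O,\cdot)$, with a limit measure $M_\theta^O(d\mathcal A)$. This measure gives no mass to the sets $\mathcal A$ that have exactly two optimal actions, exactly one of which lies in $O$.*

Fix a spanning $\theta$ at which Lemmas 1 and 3 hold. Call $y\in\mathcal A$ **$\eta$-plausible** if
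$$\langle\theta,z-y\rangle\le\eta\|z-y\|\quad\text{for all }z\in\mathcal A .$$
Any maximizer of $\langle\theta+w,\cdot\rangle$ with $\|w\|\le\eta$ is $\eta$-plausible. A plausible action remains plausible in any subset that contains it. Define
$$B(\mathcal A,\eta)=\sum_{l=1}^d\sum_{\pm}b\big(\mathcal A,\pm2\sqrt d\,\eta e_l\big).$$
Every $\eta$-plausible $y$ satisfies
$$\Delta(y)\le\eta\|y-x^*\|\le B(\mathcal A,\eta).\tag{10}$$
The first inequality is the definition with $z=x^*$. For the second, suppose $y\ne x^*$ and take $w=2\eta(y-x^*)/\|y-x^*\|$. Then
$$b(\mathcal A,w)\ge2\eta\|y-x^*\|-\Delta(y)\ge\eta\|y-x^*\|.$$
The function $b(\mathcal A,\cdot)$ is convex and nonnegative, and $w$ lies in the convex hull of the points $\pm2\sqrt d\,\eta e_l$. So $b(\mathcal A,w)\le B(\mathcal A,\eta)$.

*Proof of Proposition 3(a).* By (7), the chosen action is $\eta$-plausible with $\eta=\|\phi-\theta\|+\zeta\|\Gamma\|^{1/2}$. Apply (10) and the quadratic bound in Lemma 1. $\square$

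*Proof of Proposition 3(b).* Fix $R>\|u\|+\zeta\|\Sigma\|^{1/2}$. Since $|\gamma_m|\le\zeta$ and $\|v\|\le\|\Sigma\|^{1/2}$, we have $\|w(\mathcal A)\|\le R$. From now on, "plausible" means $R\epsilon_n$-plausible, and $B_n(\mathcal A)=B(\mathcal A,R\epsilon_n)$.

Let $\phi_n=\theta+\epsilon_nu_n$, let $y_n$ be the chosen action, and let $\alpha_n$ be the multiplier in (1). For large $n$, the action $y_n$ and the maximizers of all the samples are plausible.

Fix a set $\mathcal A_0$ as in Lemma 1(b), with optimal actions $x,x'$, and put $w_0=w(\mathcal A_0)$. For $\mathcal A$ near $\mathcal A_0$, let $z_n$ maximize $\langle\theta+\epsilon_nw_0,\cdot\rangle$ over $\mathcal A$. Define
$$\mathrm{err}_n=\langle\theta+\epsilon_nw_0,\ z_n-y_n\rangle\ge0 .$$
In Steps 1 and 2, $o(1)$ refers to the joint limit $n\to\infty$, $\mathcal A\to\mathcal A_0$, with $\mathcal A$ outside a fixed $P$-null set. By compactness, every plausible action is within $o(1)$ of $\{x,x'\}$. We will show that
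$$\mathrm{err}_n\le o(1)\,B_n(\mathcal A)+J_n(\mathcal A).\tag{11}$$
Here $J_n=0$, except in Step 2.

**Step 1: TS, and TS-UCB when $x=x'$.** Under TS, $y_n$ maximizes $\langle\theta+\epsilon_n(w_0+o(1)),\cdot\rangle$. So $\mathrm{err}_n\le o(\epsilon_n)\|z_n-y_n\|$, and (10) gives (11).

Now consider TS-UCB with $x=x'$. By (10), plausible actions have gap $o(\epsilon_n)$. Hence
$$\tilde f=h_{\mathcal A}(\theta)+\epsilon_n\big(\langle u,x\rangle+r\bar Z\big)+o(\epsilon_n),\qquad \bar Z=\tfrac1m\textstyle\sum_iZ_i=\gamma_m .$$
The equality in (2) then gives $\alpha_n=\gamma_m+o(1)$. The gradient of $\|\cdot\|_\Sigma$ at $x$ is $v$, so
$$\|z_n\|_{\Gamma_n}-\|y_n\|_{\Gamma_n}=\langle v,z_n-y_n\rangle+o(1)\|z_n-y_n\| .$$
Comparing $z_n$ with $y_n$ in (2) again yields $\mathrm{err}_n\le o(\epsilon_n)\|z_n-y_n\|$, and (11) follows.

**Step 2: TS-UCB when $x\ne x'$.** Choose disjoint closed rational balls $O,O'$ with $x,x'$ in their respective interiors, and set
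$$J_n=4B_n(\mathcal A\cap O)+4B_n(\mathcal A\cap O').$$
Let $s,s'$ be the optimal actions of $\mathcal A\cap O$ and $\mathcal A\cap O'$. Then $s=x+o(1)$ and $s'=x'+o(1)$. A plausible $z\in O$ satisfies
$$0\le\langle\theta,s-z\rangle\le R\epsilon_n\|s-z\|=o(\epsilon_n),$$
and likewise in $O'$. With $g=\langle\phi_n,s-s'\rangle/\epsilon_n$, it follows that
$$\frac{\tilde f-\langle\phi_n,s'\rangle}{\epsilon_n}=F(g)+o(1),\qquad F(g)=\frac1m\sum_i\max\{g+rZ_i,\ r'Z_i'\}.$$

By symmetry we may suppose $y_n\in O'$. Applying (2) at $y_n$ and at $s$ gives
$$r'\alpha_n=F(g)+o(1),\qquad g+r\alpha_n\le F(g)+o(1).$$
Eliminating $\alpha_n$, we get $(r'-r)F(g)-r'g\ge-o(1)$.

The slopes of $F$ lie in $[0,1]$. So the left side, as a function of $g$, has slope at most $-\min(r,r')$. By (3), it vanishes at $g=(r'-r)\gamma_m$, where $F(g)=r'\gamma_m$. Therefore $g\le(r'-r)\gamma_m+o(1)$. Since $\langle v,x-x'\rangle=r-r'$, this says that
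$$\langle\theta+\epsilon_nw_0,\ s-s'\rangle\le o(\epsilon_n).$$

By (10) applied to $\mathcal A\cap O$, a plausible $z\in O$ has $|\langle\theta+\epsilon_nw_0,z-s\rangle|\le2B_n(\mathcal A\cap O)$. The same holds in $O'$. If $z_n\in O'$, then $\mathrm{err}_n\le J_n$. If $z_n\in O$, then $\mathrm{err}_n\le J_n+o(\epsilon_n)$. In the latter case $\|z_n-y_n\|$ is bounded below, so (10) shows that $B_n(\mathcal A)/\epsilon_n$ is bounded below. This proves (11).

**Step 3: Identifying the limit.** By (10) and Lemma 1(a), the measures $\epsilon_n^{-2}\Delta(y_n)P(d\mathcal A)$ are dominated by measures that converge weakly to $\tau=4dR^2\operatorname{tr}M_\theta$. They are therefore tight, and any subsequential limit $\Lambda$ satisfies $\Lambda\le\tau$. It suffices to show that $\Lambda=\frac12w^\top M_\theta w$.

For $\lambda>0$, the definitions give
$$b(\mathcal A,\epsilon_nw_0)-\mathrm{err}_n=\epsilon_n\langle w_0,y_n-x^*\rangle-\Delta(y_n),$$
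$$b(\mathcal A,\lambda\epsilon_nw_0)\ge\lambda\epsilon_n\langle w_0,y_n-x^*\rangle-\Delta(y_n).$$
Combining them,
$$(\lambda-1)\Delta(y_n)\le b(\mathcal A,\lambda\epsilon_nw_0)-\lambda\, b(\mathcal A,\epsilon_nw_0)+\lambda\,\mathrm{err}_n .$$
Fix $\kappa\in(0,1)$. Divide by $\epsilon_n^2$, apply (11), and pass to the weak limit. On some open neighborhood $\mathcal N$ of $\mathcal A_0$, we obtain the inequality of measures
$$(\lambda-1)\Lambda\le\lambda(\lambda-1)\tfrac12w_0^\top M_\theta w_0+\lambda\kappa\tau+\lambda J .$$
Here $J$ is zero or, in the case of Step 2, a multiple of $\operatorname{tr}M_\theta^O+\operatorname{tr}M_\theta^{O'}$.

Cover the sets in Lemma 1(b) by countably many classes: those with $x=x'$, and, for each $j\geq1$, those with $\|x-x'\|\ge1/j$. On each class $\mathcal S$, the pair $\{x,x'\}$ is continuous in $\mathcal A$, and hence so is $w$. Let $\mathcal A_0\in\mathcal S$. After shrinking $\mathcal N$, we have $\|w-w_0\|\le\kappa R$ on $\mathcal N\cap\mathcal S$. In the case of Step 2, every set there also has one optimal action in each ball. So $J(\mathcal N\cap\mathcal S)=0$ by Lemma 3.

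Taking $\lambda=1\pm\sqrt\kappa$ now gives
$$\big|\Lambda-\tfrac12w^\top M_\theta w\big|\le4\sqrt\kappa\,\tau\quad\text{on }\mathcal N\cap\mathcal S .$$
Since $\mathcal K$ is separable, countably many such sets cover $\tau$-almost all of it. The bound therefore holds everywhere, and we let $\kappa\downarrow0$. $\square$

### A.3 Final Step of the Proof

*Proof of Theorem 1.* Fix a spanning $\theta$ at which Propositions 2 and 3 hold. Since
$$u_t:=\sqrt t\,(\hat\theta_t-\theta)=t\Sigma_t\cdot\frac{S_t+V_1(\hat\theta_1-\theta)}{\sqrt t},$$
the pair $(u_t,t\Sigma_t)$ converges in law to $(u,\Sigma)$, with $u\sim N(0,\Sigma)$. The expected regret in round $t$ is the mean of $\bar\Delta_t=\mathrm{reg}(\hat\theta_t,\Sigma_t,\xi)$, where $\xi$ is independent of the past.

Let $\mathcal G_t=\{V_t\succeq tG/2\}$. We have $\bar\Delta_t\le2\|\theta\|\,\mathbb EL$ and $\sum_t\mathbb P_\theta(\mathcal G_t^c)<\infty$. So the events $\mathcal G_t^c$ contribute finite total regret.

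On $\mathcal G_t$, Proposition 3(a) bounds $t\bar\Delta_t$ by a constant times $1+\zeta^2+\|S_t\|^2/t$, which is uniformly integrable. Proposition 3(b) and Skorokhod's representation theorem then give
$$t\,\mathbb E_\theta[\bar\Delta_t\mathbf 1_{\mathcal G_t}]\longrightarrow\frac12\int\mathbb E\big[w^\top M_\theta(d\mathcal A)w\big].$$
The vector $u$ is centered and independent of $\xi$. Thus $\mathbb E[ww^\top]$ equals $2\Sigma$ for TS, and $\Sigma+\mathbb E[\gamma_m^2]vv^\top$ for TS-UCB$(m)$. The limits are $2C$ and $C+D_m$. Dividing by $t$ and summing proves the theorem. $\square$

*Proof of Theorem 2.* The lower bound holds because $D_1\ge0$. For the upper bound, (3) gives $\gamma_1=\max(Z_1,Z_1')$. For every even function $\psi$,
$$\psi(\max(Z_1,Z_1'))+\psi(\min(Z_1,Z_1'))=\psi(Z_1)+\psi(Z_1').$$
The minimum has the law of minus the maximum. Hence $|\gamma_1|$ has the law of $|Z_1|$, whatever the correlation, and $\mathbb E\gamma_1^2=1$. Therefore
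$$C-D_1=\frac12\int\operatorname{tr}\big[(\Sigma-vv^\top)M_\theta(d\mathcal A)\big].$$
By the triangle inequality,
$$\|\Sigma^{-1/2}v\|=\frac{\|x+x'\|_\Sigma}{\|x\|_\Sigma+\|x'\|_\Sigma}\le1,$$
so $\Sigma-vv^\top\succeq0$.

It remains to prove strictness. Let $Q$ be the density of $M_\theta$ with respect to $\operatorname{tr}M_\theta$. It is positive semidefinite with trace one. We show that $\operatorname{tr}[(\Sigma-vv^\top)Q]>0$ almost everywhere.

If $x\ne x'$, the triangle inequality is strict by Lemma 1(b), so $\Sigma-vv^\top\succ0$. If $x=x'$, the kernel of $\Sigma-vv^\top$ is spanned by $x$. The trace can then vanish only if $Q=xx^\top/\|x\|^2$. But $b(\mathcal A,\epsilon\theta)=0$, so Lemma 1(a) gives $\theta^\top Q\theta=0$. This would force $\langle\theta,x\rangle=0$, contrary to Lemma 1(b).

At a regular $\theta$ the measure $M_\theta$ is nonzero, so $D_1<C$. $\square$

*Proof of Theorem 3.* The $i$th summand in (3) has the sign of $\max(Z_i,Z_i')-\gamma_m$. So $\gamma_m$ lies between the smallest and largest of these $m$ maxima. Their absolute values are independent copies of $|Z_1|$, which gives
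$$\mathbb E\gamma_m^2\le\mathbb E\max_{i\le m}Z_i^2=(2+o(1))\log m.\tag{12}$$
Together with $D_1\le C$, this proves the upper bound in (b).

Now take the model of Section 4.1 and let $q\downarrow0$, so that $r/r'\to0$. We claim that
$$\gamma_m\longrightarrow U_m:=\max\{\bar Z,Z_1',\dots,Z_m'\}.$$
Consider the sum in (3) at a fixed value $\gamma$.

- If $\gamma<\bar Z$, the sum is at least $rm(\bar Z-\gamma)>0$.
- If $\gamma<\max_iZ_i'$, the sum divided by $r'$ tends to $\sum_i(Z_i'-\gamma)_+>0$.
- If $\gamma>U_m$, the sum eventually equals $rm(\bar Z-\gamma)<0$.

This proves the claim. By (6) and dominated convergence, $\rho_m\to(1+\mathbb EU_m^2)/2$.

Since $\mathbb EU_m^2\ge(\mathbb E\max_iZ_i')^2=(2+o(1))\log m$, part (b) follows. For $m=100$ the expected maximum exceeds $2.5$, which gives the figure in Section 4.1.

For (a), we must show that $\mathbb EU_m^2>1$ for all $m\ge2$. First let $m\ge3$, and put $Y=\max(Z_1',Z_2',Z_3')$. Its second moment has the classical value $1+\sqrt3/(2\pi)$. Also $\mathbb P(Y<-y)\le\frac18e^{-3y^2/2}$ for $y\ge0$, so its negative part has second moment at most $1/12$. Hence
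$$\mathbb EU_m^2\ge\mathbb EY_+^2\ge1+\frac{\sqrt3}{2\pi}-\frac1{12}>1 .$$

For $m=2$, write $\max(Z_1',Z_2')=S+D$, where $S=(Z_1'+Z_2')/2$ and $D=|Z_1'-Z_2'|/2$. These two variables are independent, and $\bar Z$ is an independent copy of $S$. Since $\mathbb E(S+D)^2=1$,
$$\mathbb EU_2^2-1=\int_{\mathbb R}2y\,\mathbb P(S+D<y<\bar Z)\,dy=\int_{\mathbb R}2y\;\mathbb P(S<y)\,\mathbb P(S>y)\,\frac{\mathbb P(S<y-D)}{\mathbb P(S<y)}\,dy .$$
The product $\mathbb P(S<y)\mathbb P(S>y)$ is even in $y$. The last ratio is strictly increasing, because the Gaussian distribution function is strictly log-concave. So the integral is positive.

For (c), Lemma 1(c) gives $x=x'$, so $\gamma_m=\bar Z$. Thus $D_m=D_1/m<C/m$. $\square$

### A.4 Deferred Proofs

*Proof of Lemmas 1 and 3.* The subdifferential $\partial h_{\mathcal A}(\phi)$ is the convex hull of the maximizers of $\langle\phi,\cdot\rangle$. Convex functions are differentiable almost everywhere, so Fubini's theorem gives the uniqueness claims. The quadratic bound follows from Fact 1 applied to $W$ for small $w$, and from $b(\mathcal A,w)\le2L\|w\|$ otherwise.

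Consider the measure
$$M(d\phi,d\mathcal A)=D^2h_{\mathcal A}(d\phi)\,P(d\mathcal A).$$
Its first marginal is locally finite because $\mathbb EL<\infty$. Remove a Lebesgue-null set of $\phi$ that carries the singular part of this marginal. Since $\mathcal K$ is Polish, what remains disintegrates as $d\phi\,M_\phi(d\mathcal A)$.

Take a countable convergence-determining family of bounded continuous functions $g\ge0$ on $\mathcal K$, including $g=1$. Each function $\phi\mapsto\mathbb E[g(\mathcal A)h_{\mathcal A}(\phi)]$ is convex. The absolutely continuous part of its Hessian has density $\int g\,dM_\phi$. By Fact 1, for almost every $\theta$, all $g$ in the family and all $w$,
$$\epsilon^{-2}\,\mathbb E[g(\mathcal A)\,b(\mathcal A,\epsilon w)]\longrightarrow\frac12w^\top\Big(\int g\,dM_\theta\Big)w .$$
This proves (a) and identifies the total mass.

Any $M$-null set of pairs $(\phi,\mathcal A)$ has an $M_\theta$-null section for almost every $\theta$. So Fact 2 and Assumption 1 give (b) and (c), apart from the claim $\langle\theta,x\rangle\ne0$. For that claim, suppose $h_{\mathcal A}$ is differentiable at $\phi$ and $h_{\mathcal A}(\phi)=0$. The gradient is an action, hence nonzero, so $\phi$ lies on the boundary of the convex set $\{h_{\mathcal A}\le0\}$. This boundary is $\sigma$-finite for $\mathcal H^{d-1}$. By Fact 2, such points carry no mass.

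For Lemma 3, repeat the construction with $h_{\mathcal A\cap O}$, taken to be zero when $\mathcal A\cap O$ is empty. Fix $\mathcal A$, and consider the points $\phi$ at which $\mathcal A$ has exactly two maximizers, exactly one of them in $O$. They are non-differentiability points of $h_{\mathcal A}$, so they form an $\mathcal H^{d-1}$-$\sigma$-finite set. They are also differentiability points of $h_{\mathcal A\cap O}$. By Fact 2, $D^2h_{\mathcal A\cap O}$ vanishes on them. $\square$

*Proof of Corollary 1.* Each unit vector has a neighborhood and a constant $c>0$ such that, with probability at least $1/2$, we have $|\langle z,x\rangle|\ge c$ for all $x\in\mathcal A$ and all $z$ in that neighborhood. Take a finite cover of the sphere and apply Hoeffding's inequality. For some $c'>0$, we get $V_t\succeq c'tI$ outside an event of probability $O(e^{-c't})$, for every policy and every $\theta$. The exceptional events contribute finite Bayes regret, and almost every $\theta$ is spanning.

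The measure $D^2W$ is absolutely continuous. Indeed, $D^2h_{\mathcal A}$ is dominated by a multiple of $\mathcal H^{d-1}$ on the hyperplanes $(x_i-x_j)^\perp$. Their normals have densities, so a fixed Lebesgue-null set almost surely meets them in an $\mathcal H^{d-1}$-null set. Since $W$ is not linear, $C$ has positive prior mean.

It remains to integrate the limit in the proof of Theorem 1 against the prior. Let $\eta_t=\|\hat\theta_t-\theta\|+\zeta_t\|\Sigma_t\|^{1/2}$. Burkholder's inequality gives $\mathbb E_\theta\|S_t\|^4=O(t^2)$ uniformly in $\theta$, so
$$\mathbb E_\theta\big[t^2\eta_t^4\,\mathbf 1\{V_t\succeq c'tI\}\big]\le c_1(1+\|\theta\|)^4 .$$
Put $Q_a(\theta)=a^{-2}\,\mathbb EB(\mathcal A,a)$. The function $B(\mathcal A,a)$ is nondecreasing in $a$. Splitting $\sqrt t\,\eta_t$ dyadically, and using (10) and Markov's inequality,
$$t\,\mathbb E_\theta\big[\bar\Delta_t\mathbf 1\{V_t\succeq c'tI\}\big]\le c_2(1+\|\theta\|)^4\sum_{j\ge0}4^{-j}\,Q_{2^j/\sqrt t}(\theta).$$

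Now $a^2Q_a$ is a sum of centered second differences of the Lipschitz function $W$. For $a\ge1$, $Q_a$ is uniformly bounded. For $a\le1$, it is at most a constant times an average of translates of $\operatorname{tr}\nabla^2W$ by vectors of bounded length. The integrals of $\operatorname{tr}\nabla^2W$ over unit balls are uniformly bounded. Hence the right side is uniformly integrable under the Gaussian prior.

The two Bayes regrets, divided by $\log T$, therefore converge to the finite limits $2\,\mathbb EC$ and $\mathbb E[C+D_1]$. Theorem 2 completes the proof. $\square$

*Proof of Proposition 1.* Suppose the claim fails. Then there are $\delta>0$, $T_0$, and a set $E$ of spanning parameters with positive measure, on which $C$ is bounded and
$$\mathrm{Regret}(T,\pi,\theta)\le(C(\theta)-\delta)\log T\quad\text{for all }T\ge T_0 .$$
For $\theta\in E$, the expected number of rounds before $t$ with gap above $\epsilon$ is $o(t)$. Use this count in place of $N$ in (9), with $\zeta_s=0$. As before, $t\Sigma_t\to\Sigma$ in probability and $u_t$ is tight.

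Let $\bar a_t$ be the mean of $A_t$ given the first $t-1$ rounds. Put $\ell_t(\phi)=W(\phi)-\langle\phi,\bar a_t\rangle\ge0$, and let $I_t$ be the posterior mean of $t\,\ell_t\mathbf 1_E$. The prior integral of the regret over $E$ equals $\sum_{t\le T}\mathbb E[I_t]/t$.

Fix a density point $\theta\in E$ at which Fact 1 applies to $W$. Locally uniformly in $w$,
$$t\,\ell_t(\theta+w/\sqrt t)=\tfrac12w^\top\nabla^2W(\theta)w+a_t(w)+o(1),$$
where $a_t$ is affine. Consider any sequence of histories along which $u_t\to u$, $t\Sigma_t\to\Sigma$, and $I_t$ has a finite limit.

The sets $\sqrt t(E-\theta)$ asymptotically fill every ball. So the boundedness of $I_t$ forces the coefficients of $a_t$ to be bounded. Along a subsequence, the displayed functions converge to a nonnegative quadratic $k$ with Hessian $\nabla^2W(\theta)$. By Fatou's lemma,
$$\lim I_t\ge\mathbb E\,k(u+\Sigma^{1/2}\xi_1)=k(u)+C(\theta)\ge C(\theta).$$

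Tightness now gives $\liminf_t\mathbb E_\theta I_t\ge C(\theta)$ for almost every $\theta\in E$. By Fatou's lemma again, $\liminf_t\mathbb EI_t\ge\mathbb E[C\,\mathbf 1_E]$. This contradicts the choice of $E$. $\square$
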